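\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}

\def\bbR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\eps{\varepsilon}
\def\d{{\rm d}}

\title{How Far the Equivalence between the Cluster Tree and\\ the Gradient Flow Extends beyond Morse Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arias-Castro and Qiao proposed two algorithms that climb the cluster tree by successive projections onto level sets. For a Morse density, both recover the partition given by the gradient flow as the step size vanishes. We determine how much degeneracy this result can bear, measured by the number of parameters in a family of smooth positive densities. For every member of a generic one-parameter family, the two algorithms have the same limit partition, that of the gradient flow continued through its degenerate points. For every member of a generic two-parameter family, each algorithm still has a limit partition. Both statements are sharp in the plane. In an open set of two-parameter families, some member has 99\% of its population sent to different modes by the two algorithms. In an open set of three-parameter families, some member has no limit partition under the first algorithm, whose output oscillates between two modes on 99\% of the population. Both failures occur among finite Gaussian mixtures.
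\end{abstract}

\section{Introduction}

The level sets of a density and its gradient lines each suggest a way of clustering a population. For Morse densities the two are known to lead to the same partition. We ask how much of this survives when a critical point is allowed to be degenerate.

\subsection{The cluster tree and the gradient flow}

For Hartigan \cite{hartigan}, clusters are connected components of upper level sets, and together they form the cluster tree. For Fukunaga and Hostetler \cite{fukunaga}, clusters are the basins of attraction of the modes under gradient ascent. Only the second definition comes with a partition of the population.

Building on \cite{AQlevel}, Arias-Castro and Qiao \cite{AQ} obtained a partition from the tree by projecting each point onto higher and higher level sets. Their Algorithm~1 takes steps of size $\eta$ in level, and is an instance of the catching-up scheme of Moreau \cite{moreau}. Their Algorithm~2 takes steps of size $\eps$ in space. They proved that, for a Morse density, both algorithms send almost every point to the end of its gradient line once the step size is small. The same conclusion holds for a range of hill-climbing algorithms \cite{AQhill}, again for Morse densities.

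\subsection{Degenerate critical points}

The Morse assumption is standard in this literature \cite{chacon,chen}. Removing it was raised as a problem by Chac\'on \cite{chacon}, and an extension to degenerate modes and flat tops is sketched in \cite[Sec 4.2]{AQ}.

A different difficulty comes from degenerate points that are not modes. The simplest is a \emph{shoulder}, where the density looks like $u^3-\|y\|^2$ up to a constant. It is what one typically sees at the moment a mode disappears, as a mixture weight or a bandwidth is varied. A shoulder attracts a set of positive probability, which the gradient flow leaves without a mode. The two algorithms do not stall there. They are therefore natural candidates for defining clusters when the gradient flow does not.

Degeneracy is classically measured by the number of parameters a family needs in order to exhibit it robustly. Generic families of gradient fields with one and two parameters were studied by Palis and Takens \cite{palis} and by Dias Carneiro and Palis \cite{carneiro}. Continuing an evolution along the unique line that leaves a shoulder appears in work of Zanini \cite{zanini} on singularly perturbed gradient flows. These papers concern flows in continuous time, and we are not aware of an analysis of the two algorithms at a degenerate point other than a local maximum.

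\subsection{Contribution}

We consider $m$-parameter families of smooth positive densities that vanish at infinity, and ask what holds for \emph{every} member of a generic family. Since Morse densities are generic, the results of \cite{AQ} correspond to $m=0$.
\begin{itemize}
\item For $m=1$, the equivalence persists, provided gradient lines are continued through shoulders (Theorem~\ref{thm:one}).
\item For $m=2$, each algorithm has a limit partition. In the plane, the two limits can differ, and this cannot be removed by perturbing the family (Theorem~\ref{thm:two}).
\item For $m=3$, in the plane, Algorithm~1 can fail to have a limit, again in a way that cannot be removed. The mode it returns is then decided by the position of the level grid relative to the level of a saddle (Theorem~\ref{thm:three}).
\end{itemize}
The positive results hold in every dimension $d\ge2$. The counterexamples can be taken to be finite Gaussian mixtures (Corollary~\ref{cor:gauss}).

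Section~\ref{sec:setting} sets up the framework. Section~\ref{sec:main} recalls the algorithms and states the results. Section~\ref{sec:discussion} contains a discussion, and Section~\ref{sec:proofs} the proofs.

\section{Setting and preliminaries}\label{sec:setting}

A \emph{density} is here a positive, integrable, $C^\infty$ function $f$ on $\bbR^d$, $d\ge2$, that tends to zero at infinity. We do not normalize $f$, as multiplying it by a constant only rescales $\eta$. The probability of a set $\cB$ is $P(\cB)=\int_\cB f/\int f$.

\subsection{Level sets and gradient lines}

Let $\cL_t=\{f=t\}$ and $\cU_t=\{f\ge t\}$, and let $\cC_t(x)$ be the connected component of $\cU_t$ containing $x$. A gradient line is a nonconstant solution of $\dot\gamma=\nabla f(\gamma)$, the dot being the derivative in time $\tau$. When parameterized by the level $t$ it is written $\zeta$, so that
\[
f(\zeta(t))=t,\qquad \zeta'=F(\zeta),\qquad F:=\nabla f/\|\nabla f\|^2 .
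\]
If the critical points are isolated, every gradient line ends at one of them. A mode is a strict local maximum. We write $Hf$ for the Hessian and $N=\nabla f/\|\nabla f\|$.

\subsection{Shoulders and saddles}\label{sec:local}

A \emph{fold} is a critical point whose Hessian has a one-dimensional kernel, along which the third derivative is not zero. A \emph{shoulder} is a fold whose other eigenvalues are negative. By a \emph{saddle} we always mean a non-degenerate critical point with exactly one positive eigenvalue. At such points we use centered orthonormal coordinates $(u,y)\in\bbR\times\bbR^{d-1}$. At a fold the $u$-axis is the kernel, oriented so that $\partial_u^3f>0$. At a saddle it is the unstable direction.

We use the following standard facts on invariant manifolds \cite{vander}. These manifolds can be taken of class $C^k$ for any fixed $k$, jointly with any finite number of parameters.
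\begin{itemize}
\item A shoulder $p$ has a local center manifold $y=\chi(u)$, tangent to the $u$-axis, on which $\dot u\asymp u^2$. Its half $u>0$ is the beginning of the only gradient line issuing from $p$, the \emph{outgoing line}. A line ending at $p$ either lies in the strong stable manifold, a hypersurface, or is exponentially asymptotic to a solution in the half $u<0$. We let $\cA(p)$ be the union of the lines of the second kind.
\item A saddle $z$ has a local unstable manifold $y=\chi(u)$ and a local stable manifold $u=\phi(y)$, tangent to the coordinate subspaces. Two lines issue from $z$, the \emph{positive branch} ($u>0$) and the \emph{negative branch}.
\item A line ending at a critical point eventually lies in its center-stable manifold. The basin of the point is therefore null if the Hessian has a positive eigenvalue.
\end{itemize}
The \emph{continued gradient line} of $x$ is obtained by following the gradient line of $x$ and, each time a shoulder is reached, going on along its outgoing line.

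\subsection{Generic families}

Let $\Theta=[-1,1]^m$. Let $\cF_m$ be the set of families of densities $(f_\theta:\theta\in\Theta)$ that are $C^\infty$ in $(\theta,x)$ and continuous in $\theta$ for the norm $\|\cdot\|_\infty+\|\cdot\|_1$. Convergence in $\cF_m$ means convergence in that norm, uniformly in $\theta$, together with locally uniform convergence of every derivative. In particular $\cF_0$ is the space of densities. Each $\cF_m$ is a $G_\delta$ subset of a separable Fr\'echet space, hence a Baire space. A property is \emph{generic} if it holds on a countable intersection of dense open sets. A property that fails on a nonempty open set is not generic.

\section{Climbing the cluster tree through degenerate points}\label{sec:main}

We recall the two algorithms of \cite{AQ}. Both start at $q_0=x$ and $t_0=f(x)$, and take for $q_k$ a point of $\cL_{t_k}$ nearest to $q_{k-1}$.

\begin{algorithm}
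The levels are $t_k=t_0+k\eta$. If $\cL_{t_k}$ is empty or $q_k\notin\cC_{t_{k-1}}(q_{k-1})$, the algorithm stops and returns a maximizer of $f$ over $\cC_{t_{k-1}}(q_{k-1})$.
\end{algorithm}

\begin{algorithm}
The level $t_k$ is the maximum of $f$ over the closed ball $\bar B(q_{k-1},\eps)$. If $q_k=q_{k-1}$, the algorithm stops and returns this point.
\end{algorithm}

We say that an algorithm \emph{converges at $x$} to a mode if it returns that mode for all small enough step sizes, however ties are broken. It \emph{has a limit partition} if it converges at almost every $x$.

\subsection{One parameter: the equivalence persists}

\begin{theorem}\label{thm:one}
For a generic family in $\cF_1$, every member has the following property. For almost every $x$, the continued gradient line of $x$ ends at a mode, and both algorithms converge at $x$ to that mode.
\end{theorem}

The main point of the proof is that a sequence of projections arriving near a shoulder must leave along the outgoing line.

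\subsection{Two parameters: the limits exist but may differ}

\begin{theorem}\label{thm:two}
(a) For a generic family in $\cF_2$, both algorithms have a limit partition for every member.

(b) Let $d=2$ and $\pi_0<1$. There is a nonempty open subset of $\cF_2$ in which every family has a member with the following property. There are distinct modes $x_+,x_-$ and a set of probability larger than $\pi_0$ on which Algorithm~1 converges to $x_+$ and Algorithm~2 converges to $x_-$.
\end{theorem}

What is new with two parameters is that the outgoing line $\gamma$ of a shoulder $p$ may end at a saddle $z$. We call this a \emph{connection} if, in addition, the positive and negative branches of $z$ end at non-degenerate modes, which we denote by $x_+$ and $x_-$. All of $\cA(p)$ is then funneled onto the stable manifold of $z$, and the discretization error chooses the branch.

To describe that choice, let $\kappa$ be the curvature vector of $\gamma$. Let $\omega$ be a nonzero solution of
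\begin{equation}\label{adjoint}
\dot\omega=-Hf(\gamma)\,\omega
\end{equation}
that is normal to the stable manifold of $z$ and points to the side of the positive branch. It is unique up to a positive factor. Define
\begin{equation}\label{M}
M_1=\int_{-\infty}^{\infty}\omega^\top\kappa\ \d\tau,\qquad
M_2=\int_{-\infty}^{\infty}\omega^\top\kappa\ \|\nabla f(\gamma)\|\,\d\tau .
\end{equation}
These are integrals of the same function, against time and against arc length.

\begin{proposition}\label{prp:sign}
Consider a connection from $p$ to $z$, and let $i\in\{1,2\}$. At every $x\in\cA(p)$, Algorithm~$i$ converges to $x_+$ if $M_i>0$, and to $x_-$ if $M_i<0$.
\end{proposition}

\subsection{Three parameters: the limit may not exist}

\begin{theorem}\label{thm:three}
Let $d=2$ and $\pi_0<1$. There is a nonempty open subset of $\cF_3$ in which every family has a member with the following property. There are distinct modes $x_+,x_-$, an open set $\cA$ with $P(\cA)>\pi_0$, and a number $\ell\in(0,1)$, such that:
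\begin{itemize}
\item[(i)] At every $x\in\cA$, Algorithm~1 returns each of $x_+$ and $x_-$ for arbitrarily small values of $\eta$.
\item[(ii)] For every measurable $\cB\subset\cA$, and with ties broken measurably, the parts of $\cB$ sent to $x_+$ and to $x_-$ have probabilities tending to $\ell P(\cB)$ and $(1-\ell)P(\cB)$ as $\eta\to0$.
\end{itemize}
In particular, the output of Algorithm~1 does not converge in probability along any sequence $\eta\to0$.
\end{theorem}

The third parameter serves to make $M_1$ vanish. The choice of branch is then made in the last few steps below the saddle, and it can be computed exactly. In the plane, write the expansion of $f$ at $z$ as
\begin{equation}\label{taylor}
f=f(z)+\lambda\Big(\tfrac\rho2u^2-\tfrac12y^2+\alpha u^3-(1+\tfrac\rho2)\beta\,uy^2+c_1u^2y+c_2y^3\Big)+O(u^4+y^4),
\end{equation}
with $\lambda,\rho>0$. Invariance of the stable manifold gives $\beta=\phi''(0)$. Suppose that $\rho<2$. Let
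\[
n_*=\frac{\rho^2}{1+2\rho},\qquad h(n)=\sqrt{1+1/n}-1,
\]
so that $\rho h(n)<1$ for $n>n_*$. For such $n$, and for $0<\nu<1$, define
\begin{align}
S(n)&=\sum_{j\ge0}\frac{h(n+j)^2}{2(2+h(n+j))}\prod_{i=0}^j\frac1{1-\rho h(n+i)},\notag\\
\Phi(\nu)&=\frac{2(1+2\rho)}{\rho^2(1+\rho)^2}\,\alpha\nu-\beta\Big(\frac1{2\rho(1+2\rho)}+\frac{\nu}{(1+\rho)^2}+S(n_*+1-\nu)\Big).\label{Phi}
\end{align}
The terms of the series are $O(j^{\rho/2-2})$, so $\Phi(\nu)$ is finite and continuous in $(\rho,\alpha,\beta)$. The \emph{phase} of $(x,\eta)$ is the fractional part of $n_*-(f(z)-f(x))/\eta$.

\begin{proposition}\label{prp:phase}
Consider a connection in the plane with $M_1=0$ and $\rho<2$, and let $x\in\cA(p)$. Let $\eta\to0$ along a sequence for which the phase tends to $\nu\in(0,1)$. Then Algorithm~1 eventually returns $x_+$ if $\Phi(\nu)>0$, and $x_-$ if $\Phi(\nu)<0$.
\end{proposition}

When $\Phi$ changes sign, the two clusters therefore interleave in $\cA(p)$ as ever thinner stripes that run along the level sets.

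\begin{corollary}\label{cor:gauss}
For every $\pi_0<1$, there is a finite mixture of Gaussian densities on $\bbR^2$, with a common scalar covariance matrix, that has the property in Theorem~\ref{thm:two}(b). There is another that has the property in Theorem~\ref{thm:three}.
\end{corollary}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the discretization of connecting orbits}

The integrals \eqref{M} are of Melnikov type \cite{melnikov}, written with the adjoint equation as in Palmer \cite{palmer}. The effect of a numerical scheme on a connecting orbit was studied by Beyn \cite{beyn} and by Fiedler and Scheurle \cite{fiedler}, and Proposition~\ref{prp:sign} follows that line of thought. Those works use a small constant time step. As observed in \cite[Sec 4.1]{AQ}, the two algorithms are backward Euler schemes with a variable time step. This time step is unbounded at a shoulder, and for Algorithm~1 it is of order one within distance $O(\sqrt\eta)$ of a saddle. The first fact is why the algorithms get through shoulders, and the second produces the function $\Phi$.

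\subsection{Dependence on the choice of levels}

Let $\Lambda$ be smooth with $\Lambda(0)=0$ and $\Lambda'>0$. The density $\Lambda\circ f$ has the same level sets and gradient lines as $f$, and running Algorithm~1 on it amounts to using unevenly spaced levels. Along a connection $\omega$ is unchanged, since it is orthogonal to $\nabla f$, and $M_1$ becomes $\int\omega^\top\kappa\,\d\tau/\Lambda'(f(\gamma))$. In our examples $\omega^\top\kappa$ changes sign, so $\Lambda$ can be chosen to send $\cA(p)$ to either mode. The limit partition is then not determined by the collection of level sets.

\subsection{What remains open}

Our counterexamples are planar, and we have not extended them to $d\ge3$. We do not know whether Algorithm~2 has a limit partition throughout generic families with three or more parameters. Corollary~\ref{cor:gauss} gives no bound on the number of components.

\section{Technical details}\label{sec:proofs}

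In Sections \ref{sec:prelim}--\ref{sec:phase}, the density and the starting point $x$ are fixed. We write $\delta$ for the step size, $\eta$ or $\eps$, and argue along an arbitrary sequence $\delta\to0$ with arbitrary choices among ties. The sequence $(q_k)$ is called the \emph{run}. It stays in the compact set $\cU_{f(x)}$. We set
\[
s_k=\|q_k-q_{k-1}\|,\qquad \eta_k=t_k-t_{k-1}=O(\delta).
\]
Positive constants $c,C$ may change from line to line and do not depend on $k$ or $\delta$. The run \emph{follows} a gradient line if, as $\delta\to0$, it has iterates tending to a non-critical point of that line.

\subsection{Preliminaries}\label{sec:prelim}

\begin{lemma}\label{lem:step}
(a) The point $q_k$ maximizes $f$ over $\bar B(q_{k-1},s_k)$. Unless $q_k$ is critical, there is $h_k>0$ such that
\begin{equation}\label{euler}
q_{k-1}=q_k-h_k\nabla f(q_k).
\end{equation}
(b) For $q_{k-1}$ in a compact set containing no local maximum, $q_k$ exists for small $\delta$, $s_k\to0$ uniformly, and $\eta_k$ is bounded away from zero for each fixed $\delta$.

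(c) Let $g=\|\nabla f(q_{k-1})\|$, and let $\bar h=\eta/g^2$ for Algorithm~1 and $\bar h=\eps/g$ for Algorithm~2. Call step $k$ \emph{regular} if $\bar h\le c_0$, a small enough constant. The algorithm does not stop at a regular step, and
\[
h_k=\bar h(1+O(\bar h)),\qquad \eta_k=h_k\|\nabla f(q_k)\|^2(1+O(h_k)),\qquad s_k^2\le Ch_k\delta .
\]
\end{lemma}

\begin{proof}
(a) By the intermediate value theorem, $f<t_k$ on the open ball. Equation \eqref{euler} is the Lagrange condition.

(b) For each $r>0$, the function $q\mapsto\max_{\bar B(q,r)}f-f(q)$ is continuous and positive on the compact set.

(c) We have $s_k\le2\bar hg$. This is clear for Algorithm~2, and follows from a Taylor expansion along $\nabla f(q_{k-1})$ for Algorithm~1. On the ball of radius $2\bar hg$ we have $\nabla f=\nabla f(q_{k-1})+O(\bar hg)$. So this ball has no critical point, $s_k=\eps$ for Algorithm~2, and $f$ increases along $[q_{k-1},q_k]$ at rate $g(1+O(\bar h))$. All the claims follow.
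\end{proof}

The next lemma is the argument of \cite[Sec 5]{AQ}, in the form we need.

\begin{lemma}\label{lem:follow}
Suppose that the run follows a line $\zeta$, with iterates $q_{k_0}$ tending to a point of it. Let $t_\#$ be a higher level, below that of the endpoint. Then the run reaches level $t_\#$, and from $k_0$ until then
\[
\|q_k-\zeta(t_k)\|\le C\big(\|q_{k_0}-\zeta(t_{k_0})\|+\delta\big).
\]
In particular, the run has iterates tending to the endpoint. If this is a mode $x_*$ and an isolated critical point, the algorithm returns $x_*$ for small $\delta$.
\end{lemma}

\begin{proof}
Near the arc in question the steps are regular, so $q_k=q_{k-1}+\eta_kF(q_{k-1})+O(\eta_k\delta)$. The points $\zeta(t_k)$ satisfy the same relation, and the discrete Gr\"onwall inequality gives the bound.

Take a closed ball around $x_*$ with no other critical point and on which $x_*$ is the only maximizer. Take $t<f(x_*)$ above the values of $f$ on its boundary. The run enters the part of $\cU_t$ inside the ball, and for small $\delta$ cannot leave it. Algorithm~1 returns a maximizer of $f$ over a cluster in the ball. This is a critical point, hence $x_*$. Algorithm~2 comes within $\eps$ of $x_*$ by Lemma~\ref{lem:step}(b), then moves to $x_*$ and stops.
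\end{proof}

\subsection{Passing a shoulder}

\begin{lemma}\label{lem:curve}
Let $p$ be a shoulder or a saddle. Let $v=y-\chi(u)$ and $v_k=v(q_k)$, and let $r$ be small. If $q_{k-1},q_k\in B(p,2r)$ and $q_k\ne p$, then
\begin{equation}\label{contract}
(1+ch_k)\|v_k\|\le\|v_{k-1}\|+Cs_k^2 .
\end{equation}
Suppose that the run follows a line ending at $p$. If $p$ is a shoulder, the run follows the outgoing line. If $p$ is a saddle and the run does not stop in $B(p,r)$, then after approaching $p$ it leaves that ball at distance $o(1)$ from the unstable manifold.
\end{lemma}

\begin{proof}
By invariance, $Dv\,\nabla f$ vanishes where $v=0$. Its derivative in $y$ at $p$ is the $y$-block of $Hf(p)$, which is negative definite. Hence $v^\top Dv\,\nabla f\le-c\|v\|^2$ near $p$. By \eqref{euler},
\[
v_{k-1}=v_k-h_k(Dv\,\nabla f)(q_k)+O(s_k^2),
\]
and taking the inner product with $v_k$ gives \eqref{contract}. Note that $h_k$ need not be small.

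Since $s_k^2\le Ch_ks_k$, we get $\|v_k\|\le\max\{\|v_{k-1}\|,Cs_k\}$, which also holds if $q_k=p$. Start from iterates tending to $p$. By Lemma~\ref{lem:step}(b), a run that does not stop leaves $B(p,r)$, and it does so with $v_k=o(1)$, at distance $r+o(1)$ from $p$, and at a level at least $f(p)-o(1)$. For a shoulder, this level excludes the half $u<0$ of the center manifold.

It remains to see that Algorithm~1 does not stop near a shoulder. In suitable smooth coordinates, $f=f(p)+\tilde u^3-\|\tilde y\|^2$ on a box containing $B(p,2r)$ \cite{arnold}. By shrinking $\tilde y$ to $0$ and then increasing $\tilde u$, we join all points of the box to one and the same point along paths where $f$ does not decrease. Thus $q_k\in\cC_{t_{k-1}}(q_{k-1})$.
\end{proof}

\begin{lemma}\label{lem:sharp}
Let $p$ be a shoulder with outgoing line $\zeta$.

(a) The set $\cA(p)$ is open. If $\cK\subset\cA(p)$ is compact, then $\cK\subset\cA(\tilde p)$ for every density close enough to $f$ that has a shoulder $\tilde p$ near $p$.

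(b) Let $x\in\cA(p)$, let $t_\#$ be a level below that of the endpoint of $\zeta$, and let $\sigma=\delta^{1/4}$. Then $\|q_k-\zeta(t_k)\|\le C\delta$ whenever $f(p)+\sigma\le t_k\le t_\#$.
\end{lemma}

\begin{proof}
We first find a trapping region. Let $L=\|y\|-Ku^2$ and $\cR=\{L\le0\}\cap B(p,r)$, with $K$ large and $r\le1/K$. At a point $q$ near $p=0$,
\[
\partial_uf=O(\|q\|^2),\qquad \nabla_yf=-Ay+O(\|q\|^2),
\]
with $A$ positive definite. Suppose that $q_{k-1},q_k\in B(p,r)$ and $L(q_k)>0$. Then $\|q_k\|^2\le(2/K)\|y_k\|$, and \eqref{euler} gives
\[
L(q_{k-1})-L(q_k)\ge h_k\big(c\|y_k\|-C(1+2Kr)\|q_k\|^2\big)>0
\]
if $K$ is large. So the run cannot leave $\cR$ while in $B(p,r)$. The same computation applies to the flow. For $r$ small we also have, on $\cR$,
\begin{equation}\label{cusp}
\partial_uf\asymp\|\nabla f\|\asymp u^2,\qquad f-f(p)\asymp u^3 .
\end{equation}

(a) By \eqref{cusp}, a line that enters the interior of $\cR\cap\{-r/2<u<0\}$ tends to $p$ with $|u|\asymp1/\tau$, so it lies in $\cA(p)$. Conversely, every line of $\cA(p)$ enters this open set if $K>\|\chi''(0)\|$. Since $K$ and $r$ can be chosen locally uniformly in $f$, the claim follows from the continuous dependence of the flow on its data.

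(b) By Lemmas \ref{lem:follow} and \ref{lem:curve}, the run enters $\cR$ and stays there until it reaches a fixed level $f(p)+c$. Above level $f(p)+\sigma/2$, \eqref{cusp} gives $\|\nabla f\|\ge c\delta^{1/6}$, so the steps are regular. Then \eqref{contract} yields, for a constant $C_1$,
\[
(\|v_k\|-C_1\delta)_+\le(1+ch_k)^{-1}(\|v_{k-1}\|-C_1\delta)_+ .
\]
Between the levels $f(p)+\sigma/2$ and $f(p)+\sigma$ we have $h_k\asymp\eta_k\sigma^{-4/3}$, so that $\sum h_k\asymp\delta^{-1/12}$. Hence $\|v_k\|=O(\delta)$ from level $f(p)+\sigma$ to level $f(p)+c$.

For such $k$, let $\zeta(t)$ be the point of the line nearest to $q_k$. The vector $q_k-\zeta(t)$ is $O(\delta)$ and orthogonal to $\nabla f(\zeta(t))$. So $t_k-t=O(\delta^2)$, and $\zeta(t_k)-\zeta(t)=O(\delta^{2-1/6})$. This proves the bound up to level $f(p)+c$. Lemma~\ref{lem:follow} extends it to $t_\#$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:sign}}\label{sec:sign}

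\subsubsection{The integrals}

Near $z$, let $\psi=u-\phi(y)$ and $\psi_k=\psi(q_k)$. By invariance of the stable manifold, $\nabla\psi^\top\nabla f=\mu\psi$ for a smooth function $\mu$, and $\mu(z)$ is the positive eigenvalue of $Hf(z)$. Differentiating, we get $H\psi\,\nabla f+Hf\,\nabla\psi=\mu\nabla\psi$ on $\{\psi=0\}$. Therefore, along $\gamma$ near $z$,
\begin{equation}\label{w}
\omega=w\nabla\psi,\qquad \dot w=-\mu w,\qquad w>0,\qquad \omega^\top\kappa=-w\,N^\top H\psi\,N .
\end{equation}
The last identity comes from differentiating $\psi(\gamma)=0$ twice in arc length.

Near $p$, the curvature is bounded, as $\gamma$ lies in the center manifold. Also $\omega$ is orthogonal to $\dot\gamma$, whose direction tends to the kernel of $Hf(p)$. So $\frac{\d}{\d\tau}\|\omega\|^2=-2\omega^\top Hf\,\omega\ge c\|\omega\|^2$ there. Altogether,
\begin{equation}\label{decay}
\|\omega\|+|\omega^\top\kappa|\le Ce^{-c|\tau|},
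\end{equation}
and the integrals \eqref{M} converge. Let $M_i(t)$ be the same integrals restricted to the part of $\gamma$ below level $t$. We also regard $\omega$ and $w$ as functions of the level.

\subsubsection{From the shoulder to the saddle}

Fix $t_\#<f(z)$ close to $f(z)$, and let $k_\#$ be the first index with $t_k\ge t_\#$. We claim that, for Algorithm~$i$,
\begin{equation}\label{offset}
\psi_{k_\#}=\frac{M_i(t_\#)}{2w(t_\#)}\,\delta+O(\delta^2).
\end{equation}
Let $k_0$ be the first index with $t_k\ge f(p)+\sigma$. For $k_0\le k\le k_\#$, write
\[
\zeta_k=\zeta(t_k),\qquad \omega_k=\omega(t_k),\qquad g_k=\|\nabla f(\zeta_k)\|,\qquad e_k=q_k-\zeta_k .
\]
We have $g_k\ge c\delta^{1/6}$, and $e_k=O(\delta)$ by Lemma~\ref{lem:sharp}. Let $\tilde O(\cdot)$ denote a bound that may carry a fixed power of $1/g_k$ as a factor. All points involved in step $k$ lie within $O(\delta/g_k)=o(g_k)$ of $\zeta_k$, where the derivatives of $F$ are $\tilde O(1)$. For $k>k_0$, Lemma~\ref{lem:step}(c) gives $q_{k-1}=q_k-\eta_k(1+a_k)F(q_k)$ with a scalar $a_k=\tilde O(\delta)$. Subtracting the Taylor expansion of $\zeta$ at $t_k$,
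\[
e_{k-1}=e_k-\eta_kDF(\zeta_k)e_k-\eta_ka_kF(\zeta_k)-\tfrac12\eta_k^2\zeta''(t_k)+\tilde O(\eta_k\delta^2).
\]
Because $\omega^\top F=0$, equation \eqref{adjoint} reads $\omega'=-DF^\top\omega$ in the level parameter, so
\[
\omega_{k-1}=\omega_k+\eta_kDF(\zeta_k)^\top\omega_k+\|\omega_k\|\,\tilde O(\eta_k^2).
\]
In the inner product of these two expansions, the first-order terms in $DF$ cancel and $\omega_k^\top F(\zeta_k)=0$. What remains is
\begin{equation}\label{increment}
\omega_k^\top e_k-\omega_{k-1}^\top e_{k-1}=\tfrac12\eta_k^2\,\frac{\omega_k^\top\kappa(t_k)}{g_k^2}+\|\omega_k\|\,\tilde O(\eta_k\delta^2).
\end{equation}

As $\tau\to-\infty$ we have $\|\nabla f(\gamma)\|\asymp\tau^{-2}$. By \eqref{decay}, $\|\omega\|$ thus absorbs any power of $1/\|\nabla f\|$. Hence the last term of \eqref{increment} is $O(\eta_k\delta^2)$, and the functions $\omega^\top\kappa/\|\nabla f\|^j$, $j=1,2$, are Lipschitz in $t$ on $(f(p),t_\#]$. Also $\omega_{k_0}^\top e_{k_0}=O(\delta^2)$, since $|\tau|\asymp\delta^{-1/12}$ at that level.

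Now $\eta_k=\eta$ for Algorithm~1, and $\eta_k=\eps g_k+\tilde O(\eps^2)$ for Algorithm~2. Since $\d t=\|\nabla f\|^2\d\tau$, summing \eqref{increment} gives
\[
\omega_{k_\#}^\top e_{k_\#}=\tfrac12\delta M_i(t_\#)+O(\delta^2).
\]
Finally $\psi_{k_\#}=\nabla\psi(\zeta_{k_\#})^\top e_{k_\#}+O(\delta^2)$, and \eqref{offset} follows from \eqref{w}.

\subsubsection{Passing the saddle}

Near $z$, whenever $q_k\ne z$, \eqref{euler} gives
\begin{equation}\label{psi}
\psi_{k-1}=(1-h_k\mu(q_k))\psi_k-\tfrac12(y_{k-1}-y_k)^\top H\phi(\tilde y)(y_{k-1}-y_k)
\end{equation}
for some $\tilde y\in[y_{k-1},y_k]$.

\begin{lemma}\label{lem:side}
There are $r,K>0$ such that, for small $\delta$, if $q_{k-1}\in B(z,r)$ and $\psi_{k-1}\ge K\delta$, then the algorithm does not stop at step $k$ and $\psi_k\ge\psi_{k-1}$. The same holds with $-\psi$ in place of $\psi$.
\end{lemma}

\begin{proof}
The constants below do not depend on $K$. We show that the algorithm does not stop, that $q_k\neq z$, and that
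\begin{equation}\label{goal}
s_k^2\le Ch_k\delta,\qquad\psi_k\ge(K-C)\delta .
\end{equation}
Then \eqref{psi} gives $\psi_k-\psi_{k-1}\ge h_k(\mu(q_k)\psi_k-C\delta)\ge0$ for $K$ large.

For a regular step all of this follows from Lemma~\ref{lem:step}(c) and \eqref{psi}. For Algorithm~2 the step is regular if $K$ is large, since $\|\nabla f(q_{k-1})\|\ge cK\eps$.

Consider then a step of Algorithm~1 that is not regular, and place $z$ at the origin. We have $\|q_{k-1}\|\le C\sqrt\eta$, so $u_{k-1}\ge(K-C)\eta$. Moving parallel to the $u$-axis shows that $s_k\le C\sqrt\eta$. Also $q_k\ne z$ by Lemma~\ref{lem:step}(a), because the positive $u$-axis enters the ball $B(q_{k-1},\|q_{k-1}\|)$ and $f$ increases along it. Hence $s_k^2=h_ks_k\|\nabla f(q_k)\|\le Ch_k\eta$.

Near $0$, the function $u\mapsto f(u,y_k)$ is strongly convex, with its minimum at some $u_{\min}=O(\eta)$. If $u_k<u_{\min}$, it takes the value $t_k$ again at some $u'>u_{\min}$, and
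\[
u_k+u'=2u_{\min}+O((u_k-u_{\min})^2)=O(\eta).
\]
For $K$ large, $(u',y_k)$ would be strictly closer to $q_{k-1}$ than $q_k$ is. Therefore $\partial_uf(q_k)\ge0$. By \eqref{euler}, $u_k\ge u_{k-1}$, which gives \eqref{goal}.

Lastly, $\partial_uf\ge0$ at both $q_{k-1}$ and $q_k$. So $f$ increases as these points are moved parallel to the $u$-axis up to $u=r$. On the segment joining the two resulting points, $f\ge f(z)+cr^2>t_{k-1}$. Thus $q_k\in\cC_{t_{k-1}}(q_{k-1})$.
\end{proof}

Suppose that $M_i>0$. Since $w\to0$ at $z$, we can choose $t_\#$ such that $M_i(t_\#)/2w(t_\#)>K$ and $\gamma$ lies in $B(z,r/2)$ above level $t_\#$. By \eqref{offset} and Lemma~\ref{lem:side}, from index $k_\#$ on the run keeps $\psi>0$ and does not stop while in $B(z,r)$. By Lemma~\ref{lem:curve} it follows the positive branch, and by Lemma~\ref{lem:follow} the algorithm returns $x_+$. The case $M_i<0$ is symmetric. \qed

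\subsection{Proof of Proposition~\ref{prp:phase}}\label{sec:phase}

Dividing $f$ and $\eta$ by $\lambda$, we may take $\lambda=1$. Place $z$ at the origin, and orient the $y$-axis so that $\gamma$ arrives with $y>0$. Let $n_k=(f(z)-t_k)/\eta$, which decreases by one at each step.

\subsubsection{Approaching the saddle}

On $\gamma$ near $z$, use $y$ as a parameter. Define $D=\phi''/(1+\phi'^2)$ and $E=M_1(t)/2w(t)$. By \eqref{w},
\begin{equation}\label{E}
\dot E=\mu E+D/2 .
\end{equation}
Because $M_1=0$, we also have
\[
E(y)=-\frac12\int_0^\infty\exp\Big(-\int_0^\tau\mu\Big)D\ \d\tau,
\]
the integrals being along the solution started at $(\phi(y),y)$. The derivatives of that solution with respect to $y$ decay exponentially in $\tau$. So $E$ is $C^2$ up to $y=0$, and $E(0)=-\beta/(2\rho)$.

Let $\xi_k=\psi_k/\eta-E(y_k)$. We claim that, if $t_\#$ is close enough to $f(z)$, there are constants $K_1,\bar n$ such that for small $\eta$
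\begin{equation}\label{apriori}
|\xi_k|\le K_1/n_k\qquad\text{whenever $k\ge k_\#$ and $n_k\ge\bar n$}.
\end{equation}
For $k=k_\#$ this is \eqref{offset}, since $n_{k_\#}\asymp1/\eta$.

Suppose that $|\xi_{k-1}|\le1$ and $n_k\ge\bar n$. Then $q_{k-1}$ is within $O(\eta)$ of $\gamma$. By \eqref{taylor}, the ratio $\|\nabla f(q_{k-1})\|^2/(2n_k\eta)$ is as close to $1$ as we wish if $t_\#$ is close to $f(z)$ and $\bar n$ is large. So the step is regular, $h_k\asymp1/n_k\asymp\eta/y_k^2$, and
\[
h_k\mu(q_k)\le\rho'/n_k\qquad\text{for a fixed }\rho'\in(\rho/2,1).
\]
By \eqref{psi}, $\psi_k=O(\eta)$. Replacing $q_k$ by $(\phi(y_k),y_k)$ therefore changes $\mu$, $\nabla f$ and $N$ by $O(\eta/y_k)=O(h_k)$. As $s_k^2=h_k\eta(1+O(h_k))$, we obtain
\[
\phi''(\tilde y)(y_{k-1}-y_k)^2=h_k\eta\,(D(y_k)+O(h_k)),\qquad
E(y_{k-1})=E(y_k)-h_k\dot E(y_k)+O(h_k^2).
\]
Inserting these in \eqref{psi} and using \eqref{E},
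\[
\xi_{k-1}=(1-h_k\mu(q_k))\,\xi_k+O(n_k^{-2}).
\]
The bound \eqref{apriori} thus passes from $k-1$ to $k$ provided that
\[
\frac{K_1}{n_k+1}+\frac{C}{n_k^2}\le\Big(1-\frac{\rho'}{n_k}\Big)\frac{K_1}{n_k},
\qquad\text{that is,}\qquad C\le K_1\Big(\frac{n_k}{n_k+1}-\rho'\Big).
\]
This holds if we take $K_1$ large and then $\bar n\ge K_1$ large, which also keeps $|\xi_k|\le1$.

\subsubsection{The last steps}

In the coordinates $(U,Y)=(u,y)/\sqrt\eta$, locally uniformly,
\begin{equation}\label{rescale}
(f-f(z))/\eta=Q+\sqrt\eta\,T+O(\eta),\qquad Q=\tfrac\rho2U^2-\tfrac12Y^2,
\end{equation}
where $T$ is the cubic in \eqref{taylor}. For $n\in n_*-\nu+\mathbb Z$, let $q[n]$ be the rescaled iterate whose $n_k$ tends to $n$. By \eqref{apriori}, for $n>\bar n$,
\begin{equation}\label{axis}
q[n]\to(0,\sqrt{2n}),\qquad\text{and $\psi/\eta$ is bounded at this iterate}.
\end{equation}

Suppose that \eqref{axis} holds at $n+1>n_*$. Then $q[n]$ is bounded. Since $\{Q\ge-n\}$ is the closure of $\{Q>-n\}$, every limit point of $q[n]$ is a projection of $(0,Y_0)$ onto $\{Q=-n\}$, where $Y_0=\sqrt{2(n+1)}$. The algorithm does not stop at this step. Indeed $t_{k-1}<f(z)$, so by the Morse lemma all points of $\cU_{t_{k-1}}$ near $z$ belong to $\cC_{t_{k-1}}(z)$.

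The projections are found by minimizing $(Y-Y_0)^2+(Y^2-2n)/\rho$ subject to $Y^2\ge2n$. The unconstrained minimizer is $\bar Y=\rho Y_0/(1+\rho)$, and
\begin{equation}\label{split}
\bar Y^2-2n=\frac{2(1+2\rho)}{(1+\rho)^2}\,(n_*-n).
\end{equation}

\paragraph{The case $n>n_*$.}
The projection is unique and equal to $(0,\sqrt{2n})$. By \eqref{euler}, $h_k\to h(n)$, and $(y_{k-1}-y_k)^2/\eta\to2h(n)/(2+h(n))$. As $\rho h(n)<1$, \eqref{psi} shows that \eqref{axis} holds at $n$. So it holds for all $n>n_*$.

Pass to a subsequence along which $\psi/\eta$ converges at each of these iterates, and write the limits as $\xi(n)-\beta/(2\rho)$. In the limit, \eqref{psi} becomes
\[
\xi(n+1)=(1-\rho h(n))\,\xi(n)+\beta\,\frac{h(n)^2}{2(2+h(n))}.
\]
By \eqref{apriori}, $\xi(n+j)=O(1/j)$, whereas $\prod_{i<j}(1-\rho h(n+i))^{-1}=O(j^{\rho/2})$. Iterating the recursion therefore gives $\xi(n)=-\beta S(n)$, whatever the subsequence. Since $u=\psi+\phi(y)$, the first coordinate of $q[n]$ is
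\begin{equation}\label{U0}
\sqrt\eta\,\Big(\beta n-\frac\beta{2\rho}-\beta S(n)+o(1)\Big).
\end{equation}

\paragraph{The case $n=n_*-\nu$.}
There are now two projections $(\pm\bar U,\bar Y)$, with $\rho\bar U^2$ equal to \eqref{split}. Write $q[n]=(U,Y)$, so that $|U|\to\bar U>0$ and $Y\to\bar Y$. By \eqref{rescale}, the same level set of $f$ contains a point $(U',Y)$ with
\begin{equation}\label{mid}
\frac{U+U'}2=-\frac{\sqrt\eta}\rho\Big(\alpha\bar U^2-(1+\tfrac\rho2)\beta\bar Y^2+o(1)\Big).
\end{equation}
Subtract \eqref{mid} from \eqref{U0} taken at $n+1$. The result is $\sqrt\eta$ times
\[
\frac{\alpha\bar U^2}\rho+\frac{\beta(n+1)}{(1+\rho)^2}-\frac\beta{2\rho}-\beta S(n+1)+o(1)=\Phi(\nu)+o(1),
\]
where we used $n+1=(1+\rho)^2/(1+2\rho)-\nu$. The point $q[n+1]$ is at least as close to $(U,Y)$ as to $(U',Y)$. So if $\Phi(\nu)\ne0$, then $U$ eventually has the sign of $\Phi(\nu)$.

At this iterate $\psi$ has the same sign and $|\psi|\asymp\sqrt\eta$. Lemmas \ref{lem:side}, \ref{lem:curve} and \ref{lem:follow} now conclude the proof as in Section~\ref{sec:sign}. \qed

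\subsection{Proofs of Theorem~\ref{thm:one} and Theorem~\ref{thm:two}(a)}

\subsubsection{Perturbing a gradient line}

\begin{lemma}\label{lem:perturb}
Let $J$ be a compact arc of a gradient line $\gamma$. The following can be achieved with perturbations of $f$ supported in any given neighborhood of $J$.

(a) There are $\varphi_1,\dots,\varphi_{d-1}$ such that, for the line of $f+\sum a_i\varphi_i$ that begins as $\gamma$, the crossing point with a given transversal beyond $J$ is a local diffeomorphism of $a$ at $a=0$.

(b) A curve that is $C^\infty$-close to $\gamma$ and agrees with it outside $J$ is a gradient line of a small perturbation of $f$.

(c) Let $\omega$ solve \eqref{adjoint} and be normal to $\gamma$. Let $\tilde\omega$ be a smooth nowhere vanishing normal field equal to $\omega$ outside $J$. Then $\tilde\omega$ solves \eqref{adjoint} for a density $f+\varphi$, where $\varphi$ and $\nabla\varphi$ vanish on $\gamma$. The perturbation is small if $\tilde\omega-\omega$ is small, and can be chosen smoothly along a compact smooth family of fields $\tilde\omega$.
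\end{lemma}

\begin{proof}
In tubular coordinates, we use functions that are linear or quadratic in the normal variable, multiplied by a cutoff in that variable.

(a) Let $\omega_1,\dots,\omega_{d-1}$ be a basis of the normal solutions of \eqref{adjoint}, and let $b\ge0$ be a bump function on $J$. Prescribe $\nabla\varphi_i=b\,\omega_i$ along $\gamma$. By the variational equation, the derivative of the crossing point in $a_i$ has inner product $\int b\,\omega_i^\top\omega_j\,\d\tau$ with $\omega_j$. This matrix is positive definite.

(b) Along the new curve, prescribe $\nabla\varphi$ to be minus the normal component of $\nabla f$.

(c) Differentiating $\tilde\omega^\top\nabla f=0$ shows that $\dot{\tilde\omega}+Hf\,\tilde\omega$ is normal to $\gamma$. So we can prescribe a symmetric $H\varphi$ on the normal spaces with $H\varphi\,\tilde\omega=-\dot{\tilde\omega}-Hf\,\tilde\omega$. A narrow cutoff keeps $f+\varphi$ positive.
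\end{proof}

\subsubsection{Local equations for the degeneracies}\label{sec:charts}

Let $f^0$ have a fold at $p$. For $f$ near $f^0$, the equations $\nabla_yf=0$ and $\det Hf=0$ have a unique solution near $p$, by the implicit function theorem. Let $G_p(f)$ be the value of $\partial_uf$ there. Then $f$ has a degenerate critical point near $p$ exactly when $G_p(f)=0$, and it is a fold of the same type. If $\varphi_0$ has small support and equals $u$ near $p$, then $G_p(f+a\varphi_0)=G_p(f)+a$.

Suppose further that $p$ is a shoulder whose outgoing line ends at a non-degenerate critical point $z$ with $j\ge1$ positive eigenvalues. Fix a transversal to this line close to $z$. For the density $f-G_p(f)\varphi_0$, consider the point where the outgoing line crosses the transversal. Let $G_{pz}(f)\in\bbR^j$ be its offset, in the unstable directions, from the local stable manifold of the critical point near $z$. The configuration persists for $f$ exactly when $G_p(f)=0$ and $G_{pz}(f)=0$.

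These maps are $C^1$ along any smooth family with finitely many parameters, by Section~\ref{sec:local}. Every convergent sequence in a Fr\'echet space has a subsequence lying, with its limit, on a smooth curve \cite[Sec 2.8]{kriegl}. So the maps and their directional derivatives are jointly continuous. For $j=1$, normalize $\omega$ to have unit length on the transversal. The constants in \eqref{decay} are locally uniform, so $M_1$ and $M_2$ are continuous on $\{G_p=0,\,G_{pz}=0\}$ by dominated convergence.

Let $G:\cO\to\bbR^{m'}$ be one of $G_p$, $(G_p,G_{p'})$ for two folds, or $(G_p,G_{pz})$, where $\cO$ is a small neighborhood of $f^0$. Using $\varphi_0$ and Lemma~\ref{lem:perturb}(a), we find $m'$ compactly supported directions in which the derivative of $G$ is invertible throughout $\cO$.

\begin{lemma}\label{lem:avoid}
Let $\cN$ be a relatively closed subset of $\{G=0\}$. Suppose that $m'>m$, or else that $m'=m$ and each element of $\cN$ can be moved into $\{G=0\}\setminus\cN$ by arbitrarily small perturbations supported in a fixed compact set. Then a generic family in $\cF_m$ has no member in $\cN$.
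\end{lemma}

\begin{proof}
The set $\cN$ is a countable union of closed subsets $\cN'$ of $\cF_0$. Avoiding $\cN'$ is an open property, as $\Theta$ is compact. We show that it is dense.

Given a family, let $\Theta'$ be a compact neighborhood of $\{\theta:f_\theta\in\cN'\}$ on which $f_\theta\in\cO$. Nearby families can meet $\cN'$ only over the interior of $\Theta'$. By parametric transversality \cite[Ch 3]{hirsch}, for which $C^1$ suffices as $m\le m'$, adding almost any small combination of the $m'$ directions makes $0$ a regular value of $\theta\mapsto G(f_\theta)$ on $\Theta'$. If $m'>m$, there are then no zeros.

If $m'=m$, there are finitely many zeros. At each zero $\theta^0$ with $f_{\theta^0}\in\cN'$, choose a small $\varphi$ with $f_{\theta^0}+\varphi\in\{G=0\}\setminus\cN$. Add $b(\theta)\varphi$ to the family, where $b$ is a fixed cutoff equal to $1$ near $\theta^0$ and to $0$ near the other zeros. The map $\theta\mapsto G(f_\theta)$ changes little in $C^1$, so $\theta^0$ remains its only zero on the support of $b$. The new family avoids $\cN'$.
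\end{proof}

By separability, the configurations $(f^0,p)$, $(f^0,p,p')$ and $(f^0,p,z)$ are covered by countably many neighborhoods of the above kind. We may therefore apply the lemma to all of them at once.

\subsubsection{Conclusion}

We use a classical consequence of the multijet transversality theorem \cite[Ch II]{golubitsky} and the classification of singularities \cite{arnold}. Its proof only needs compactly supported perturbations, so it applies in $\cF_m$. For $m\le2$ and a generic family, the degenerate critical points of each member consist of at most $m$ folds or, if $m=2$, of a single cusp. At a cusp, $f$ is a constant plus $\pm\tilde u^4$ plus a non-degenerate quadratic form in $\tilde y$, in suitable coordinates.

All critical points are then isolated. A cusp with no positive eigenvalue is either a mode or repelling along its center manifold, and in the latter case its basin is a hypersurface. Hence almost every $x$ is in the basin of a mode, where Lemma~\ref{lem:follow} applies, or in $\cA(p)$ for some shoulder $p$.

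\paragraph{One parameter.}
Take $G=G_p$ with $p$ a shoulder. Let $\cN$ consist of the densities whose outgoing line does not end at a non-degenerate mode. This set is relatively closed. To leave it, first perturb away from $p$ so that all other critical points in $\cU_{f(p)}$ are non-degenerate. Almost every line above level $f(p)$ then ends at a non-degenerate mode, and Lemma~\ref{lem:perturb}(a) steers the outgoing line onto such a line. So a generic family avoids $\cN$, and Theorem~\ref{thm:one} follows from Lemmas \ref{lem:follow} and \ref{lem:curve}.

\paragraph{Two parameters.}
We apply Lemma~\ref{lem:avoid} three times.
\begin{enumerate}
\item Take $G=(G_p,G_{p'})$. We require the outgoing line of each shoulder among $p,p'$ to end at a non-degenerate mode or to lie in the set $\cA(\cdot)$ of the other one. This condition is open by Lemma~\ref{lem:sharp}(a). It is achieved by steering as above, one line after the other. We take for $\cN$ its complement.
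\item Take $G=(G_p,G_{pz})$ with $j\ge2$. Here $m'\ge3$, and we take $\cN=\{G=0\}$.
\item Take $G=(G_p,G_{pz})$ with $j=1$. We require both branches of $z$ to end at non-degenerate modes, and $M_1M_2\ne0$. These conditions are open, and $\cN$ is the set where one fails. The first is achieved as above, by perturbations supported in $\{f>f(z)\}$. For the second, use Lemma~\ref{lem:perturb}(b) to make $\kappa\ne0$ on some arc of the connection. Then use Lemma~\ref{lem:perturb}(c) with $\tilde\omega=\omega+ab\kappa$, where $b\ge0$ is a bump function on that arc. Both $M_1$ and $M_2$ are strictly increasing affine functions of $a$, so they are nonzero for small $a\neq0$.
\end{enumerate}
Now consider a member of a generic family and a point $x\in\cA(p)$. If there is a second fold, the continued gradient line of $x$ ends at a mode by item~1, and Lemmas \ref{lem:follow} and \ref{lem:curve} apply. Otherwise the outgoing line of $p$ ends at a non-degenerate critical point. If this is a mode, the same lemmas apply. If not, by items 2 and 3 we have a connection with $M_1M_2\ne0$, and Proposition~\ref{prp:sign} applies. This proves Theorem~\ref{thm:two}(a). \qed

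\subsection{Proofs of Theorem~\ref{thm:two}(b), Theorem~\ref{thm:three} and Corollary~\ref{cor:gauss}}

\subsubsection{The construction}

\paragraph{A straight connection.}
Define a density on $\bbR^2$ by
\[
\log f^{\rm a}(x_1,x_2)=V(x_1)-(1-\vartheta(x_1))\frac{x_2^2}2+\vartheta(x_1)\Big(\frac{x_2^2}2+\frac{x_2^3}6-\frac{x_2^4}8\Big).
\]
Here $\vartheta$ increases smoothly from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. The smooth function $V$ has $V'=x_1^2$ near $0$, $V'=3-x_1$ on $[2,\infty)$, and $V'>0$ elsewhere. We let $e^V$ be integrable but decay so slowly at $-\infty$ that some compact $\cK\subset\{x_1<0\}$ has $P(\cK)>\pi_0$.

The origin $p$ is a shoulder with $\cA(p)=\{x_1<0\}$. Its outgoing line runs along the axis to the saddle $z=(3,0)$, whose branches end at the non-degenerate modes $(3,2)$ and $(3,-1)$. With $u=x_2$ and $y=3-x_1$, we have $\rho=1$, $\alpha=1/6$ and $\beta=0$, so that $\Phi(1/2)=1/8$.

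\paragraph{Bending it.}
Let $\phi(x_1)$ be $\beta$ times a fixed smooth function that is supported in $(2,4)$ and equals $(x_1-3)^2/2$ near $3$, with $\beta>0$ small. Let
\[
R(x_1)=\frac{\phi'\,\partial_1f^{\rm a}-\partial_2f^{\rm a}}{1+\phi'^2},\qquad\text{evaluated at }(x_1,\phi(x_1)).
\]
Let $f^{\rm b}$ be $f^{\rm a}$ plus the product of $R(x_1)(x_2-\phi(x_1))$ and a fixed cutoff in $x_2$. Then $\nabla f^{\rm b}$ is tangent to the graph of $\phi$. Since $R=O((x_1-3)^2)$, the point $z$ remains a saddle with the same Hessian. Moreover $f^{\rm b}\to f^{\rm a}$ as $\beta\to0$. So for small $\beta$ the graph over $(0,3)$ is a connection, and
\begin{equation}\label{open}
x_+\ne x_-,\qquad\cK\subset\cA(p),\qquad P(\cK)>\pi_0,\qquad\rho<2,\qquad\beta>0,\qquad\Phi(1/2)>0 .
\end{equation}

\paragraph{Setting the integrals.}
Along the connection, $\omega^\top\kappa$ has the sign of $\phi''$. It is positive near $z$, where $\|\nabla f\|$ tends to $0$. It is negative somewhere, because $\phi'(2)=\phi'(3)=0$. Hence there are bump functions $b_\pm\ge0$ on the connection with
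\[
\int b_\pm\,\omega^\top\kappa\,\d\tau=\pm1,\qquad\int b_\pm\,\omega^\top\kappa\,\|\nabla f\|\,\d\tau=\pm g_\pm,\qquad0<g_+<g_- .
\]
Use Lemma~\ref{lem:perturb}(c) to replace $\omega$ by $(1+a_+b_++a_-b_-)\omega$, with $a_\pm\ge0$. With a narrow cutoff, \eqref{open} is preserved. The integrals change from their values $M_i^{\rm b}$ for $f^{\rm b}$ to
\[
M_1=M_1^{\rm b}+a_+-a_-,\qquad M_2=M_2^{\rm b}+a_+g_+-a_-g_- .
\]
Fix $a_-$ large and set $a_+=a_--M_1^{\rm b}+s$. We obtain a smooth family $(f^{[s]}:|s|\le1)$ with a common connection, satisfying \eqref{open}, and for which $M_1=s$ and $M_2<0$.

\subsubsection{Open sets of families}

We use the Poincar\'e--Miranda theorem \cite{kulpa}: a continuous map $[-1,1]^m\to\bbR^m$ has a zero if, for each $i$, its $i$th coordinate is positive on the face $\theta_i=1$ and negative on the face $\theta_i=-1$. Take $G_p$, $G_{pz}$ and $\varphi_0$ as in Section~\ref{sec:charts}, and take $\varphi_1$ from Lemma~\ref{lem:perturb}(a), with $G_{pz}$ increasing in that direction. Having a connection that satisfies \eqref{open} is an open condition within $\{G_p=0,\,G_{pz}=0\}$, by Lemma~\ref{lem:sharp}(a) and continuity.

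\paragraph{Two parameters.}
Consider $f_\theta=f^{[1]}+r(\theta_1\varphi_0+\theta_2\varphi_1)$ with $r$ small. The map $\theta\mapsto(G_p,G_{pz})(f_\theta)$ satisfies the sign conditions, and so does the corresponding map for every nearby family. Each such family therefore has a member close to $f^{[1]}$ with a connection. This member satisfies \eqref{open} and $M_1>0>M_2$. Proposition~\ref{prp:sign} gives Theorem~\ref{thm:two}(b).

\paragraph{Three parameters.}
Extend $M_1$ continuously from $\{G_p=0,\,G_{pz}=0\}$ to a neighborhood of $f^{[0]}$, by Tietze's theorem. Consider
\[
f_\theta=f^{[r\theta_3]}+r'(\theta_1\varphi_0+\theta_2\varphi_1),
\]
with $r$ small and then $r'$ small. The map $\theta\mapsto(G_p,G_{pz},M_1)(f_\theta)$ satisfies the sign conditions. So every nearby family has a member with a connection satisfying \eqref{open} and $M_1=0$. Fix such a member, and let $\cA=\cA(p)$.

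The function $h$ is convex and decreasing. Each term of $S(n_*+1-\nu)$ is thus a product of positive, increasing, convex functions of $\nu$, and the first term tends to infinity as $\nu\to1$. Since $\beta>0$, the function $\Phi$ is concave, and it is negative near $0$ and near $1$. As $\Phi(1/2)>0$, there are $0<\nu_-<\nu_+<1$ such that $\Phi>0$ on $(\nu_-,\nu_+)$ and $\Phi<0$ outside $[\nu_-,\nu_+]$. Let $\ell=\nu_+-\nu_-$.

For $x\in\cA$ we have $f(x)<f(z)$, so the phase takes every value for arbitrarily small $\eta$. Proposition~\ref{prp:phase} then gives (i).

For (ii), let $P(\cB)>0$ and draw $X$ from $f$ conditioned on $\cB$. Since $\cA$ has no critical point, $f(X)$ has an absolutely continuous law. By the Riemann--Lebesgue lemma, the phase of $(X,\eta)$ tends in law to the uniform distribution. Fix $a>0$, and consider the event that the phase is at distance at least $a$ from $\{0,\nu_-,\nu_+,1\}$ while the output is not the one predicted by the sign of $\Phi$. For each value of $X$, this event fails for all small $\eta$, by Proposition~\ref{prp:phase} and compactness. Its probability thus tends to zero by dominated convergence. Letting $a\to0$ gives (ii).

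By (ii), the indicator of the points of $\cA$ sent to $x_+$ converges weakly to the constant $\ell\in(0,1)$. A limit in probability along a sequence would be an indicator equal to this constant, which is impossible. This proves Theorem~\ref{thm:three}.

\subsubsection{Gaussian mixtures}

The two families above do not depend on $\theta$ outside a compact subset of $\bbR^2$. Their convolutions with an isotropic Gaussian kernel therefore converge to them in $\cF_m$ as the bandwidth tends to zero. For a fixed bandwidth, the convolution is in turn the limit in $\cF_m$ of its Riemann sums over large squares. These sums are families of finite Gaussian mixtures with a common scalar covariance matrix and positive weights. So each of the two open sets contains such a family, and Corollary~\ref{cor:gauss} follows. \qed

\end{document}
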